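# Piecewise smoothness of the Moreau-Yosida gradient outside codimension three for convex functions with tame C² pieces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $f$ be a convex function on $\mathbb R^n$ that is a selection of finitely many $C^2$ pieces, and let $G$ be the gradient of its Moreau-Yosida regularization. Assume that the differences of the pieces are tame, for example real analytic or semialgebraic. Without any constraint qualification, we prove that $G$ is piecewise $C^1$ around every point outside a closed set of Hausdorff dimension at most $n-3$, and hence everywhere if $n\le2$. If the pieces are also $C^k$, then $G$ is piecewise $C^{k-1}$ outside a closed set of dimension at most $n-2$. Both bounds are sharp, the second for $k\ge3$. We also identify the sets on which the piecewise $C^1$ property can fail. For semialgebraic pieces they are exactly the closed semialgebraic sets of dimension at most $n-3$. For arbitrary $C^\infty$ pieces they are exactly the closed nowhere dense sets.

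**Key words.** Moreau-Yosida regularization – piecewise smooth functions – o-minimal structures – Whitney extension

## 1. Introduction

We are concerned with the problem

$$\min_{x\in\mathbb R^n} f(x), \tag{1}$$

in which $f:\mathbb R^n\to\mathbb R$ is convex. Fix a symmetric positive definite matrix $M$. Write $\|x\|_M^2=x^TMx$, and write $\|x\|$ for the Euclidean norm. The Moreau [12]-Yosida [19] regularization of $f$ is

$$F(u)=\min_x\{f(x)+\tfrac12\|x-u\|_M^2\}. \tag{2}$$

The minimizer $p(u)$ is the only point $x$ with $M(u-x)\in\partial f(x)$. Both $p$ and the gradient

$$G(u)=\nabla F(u)=M(u-p(u)) \tag{3}$$

are Lipschitz. We assume throughout that

$$f(x)\in\{f_j(x):j\in J\}\quad\text{for all }x, \tag{4}$$

where $J$ is finite and the *pieces* $f_j:\mathbb R^n\to\mathbb R$ are of class $C^k$, $2\le k\le\infty$. The pieces need not be convex.

For an integer $s\ge1$, a continuous map is *piecewise $C^s$ around $u$* if, on some neighbourhood of $u$, it is a selection of finitely many $C^s$ maps. Define the *exceptional set*

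$$\Sigma_s=\{u: G\text{ is not piecewise }C^s\text{ around }u\}.$$

These sets are closed and increase with $s$. By (3), they do not change if $G$ is replaced by $p$. They matter for (1) because piecewise $C^1$ maps are semismooth, which is the property behind the nonsmooth Newton method [15].

Earlier results give $u\notin\Sigma_1$ under rank conditions at $p(u)$. Sun and Han [17] treated maxima of convex functions under a constant rank condition, and Pang and Ralph [13] used such a condition for projections. Mifflin, Qi and Sun [11, Theorem 1] treated (4) under the affine independence preserving constraint qualification (AIPCQ). It requires that pieces which are active with affinely independent gradients along a sequence tending to $p(u)$ still have affinely independent gradients at $p(u)$. Meng and Hao [9] used a sequential constant rank condition, and Meng and Zhao [10] extended AIPCQ to constrained programs.

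AIPCQ can fail on a large set even for quadratic pieces. For

$$f(x)=\max\{x_1+x_2+x_1^2,\ x_1+x_2+x_2^2,\ -x_1,\ -x_2\}$$

it fails at $0$, as the points $(\tau,\tau)$, $\tau\downarrow0$, show. Moreover $p(u)=0$ for all $u$ in a triangle with nonempty interior.

In this paper we drop the constraint qualification and determine how large $\Sigma_s$ can be. If the differences $f_i-f_j$ are tame in the sense of Section 3, we prove that

$$\dim\Sigma_1\le n-3,\qquad \dim\Sigma_s\le n-2\quad(1\le s\le k-1).$$

Here $\dim$ is Hausdorff dimension, and a negative bound means that the set is empty. Section 4 shows that every closed semialgebraic set allowed by these bounds occurs. It also shows that, without tameness, every closed nowhere dense set occurs.

Bolte, Daniilidis and Lewis [2] proved that tame locally Lipschitz maps are semismooth. Tameness alone does not give our first bound. For instance, $(x_1^4+x_2^4)^{1/2}$ is convex and semialgebraic on $\mathbb R^2$, but is not of the form (4). The Jacobian of its proximal map is nonconstant and homogeneous of degree zero on the punctured plane. It therefore has infinitely many limits at $0$, and $0\in\Sigma_1$.

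Several of our tools are borrowed. Lemma 2 is the implicit function argument of [11], and the matrix in (6) appears there too. The subspaces $U$ and $V$ come from [7], and our ridges are active manifolds in the sense of Lewis [8]. Connectedness was used to study piecewise smooth functions by Rockafellar [16]. The regular behaviour of a subanalytic manifold along most of its boundary goes back to Pawłucki [14].

## 2. Ridges and limiting Jacobians

No tameness is assumed in this section. As in [11], let

$$I(x)=\{j\in J: x\in\operatorname{cl}\operatorname{int}\{y:f_j(y)=f(y)\}\}.$$

This set is nonempty, $f_j(x)=f(x)$ for $j\in I(x)$, and $I(y)\subseteq I(x)$ for $y$ near $x$. For $\lambda\in\mathbb R^J$ put $f_\lambda=\sum_j\lambda_jf_j$. For nonempty $K\subseteq J$, let $\Delta_K$ be the set of nonnegative vectors supported in $K$ with sum $1$. Let $\Theta_K$ be the space of vectors supported in $K$ with sum $0$.

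**Lemma 1.** [11, Lemmas 1 and 2] *We have $\partial f(x)=\{\nabla f_\lambda(x):\lambda\in\Delta_{I(x)}\}$, and $\nabla^2f_j(x)$ is positive semidefinite for $j\in I(x)$.*

Put $w(x,\lambda)=x+M^{-1}\nabla f_\lambda(x)$. By Lemma 1,

$$p(v)=x\iff v\in w(x,\Delta_{I(x)}). \tag{5}$$

Let

$$V_K(x)=\{\nabla f_\mu(x):\mu\in\Theta_K\},\qquad V(x)=V_{I(x)}(x),\qquad U(x)=V(x)^\perp .$$

We identify subspaces with their orthogonal projectors when taking limits.

Let $T$ be a subspace and $H$ a positive semidefinite matrix. Denote by $P(T,H)h$ the unique $d\in T$ with $(M+H)d-Mh\in T^\perp$. If the columns of $\mathcal U$ form a basis of $T$, then

$$P(T,H)=\mathcal U\big(\mathcal U^T(M+H)\mathcal U\big)^{-1}\mathcal U^TM, \tag{6}$$

and $P(\{0\},H)=0$. This matrix has range $T$ and is continuous in $(T,H)$. It depends on $H$ only through the restriction of its quadratic form to $T$.

Call $L\subseteq K$ a *basis of $K$ at $x$* if $|L|=\dim V_K(x)+1$ and the gradients $\nabla f_j(x)$, $j\in L$, are affinely independent. In that case

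$$N_L=\{y:f_i(y)=f_j(y)\text{ for all }i,j\in L\}$$

is a $C^k$ manifold near $x$ whenever it contains $x$, with tangent space $V_K(x)^\perp$ at $x$. By Carathéodory's theorem, every $v\in w(x,\Delta_K)$ lies in $w(x,\Delta_L)$ for some basis $L$ of $K$ at $x$.

**Lemma 2.** *Let $\bar x=p(u)$ and $K\subseteq I(\bar x)$. Let $L$ be a basis of $K$ at $\bar x$ with $u\in w(\bar x,\Delta_L)$. There is a $C^{k-1}$ map $q$, defined near $u$, that sends small neighbourhoods of $u$ onto neighbourhoods of $\bar x$ in $N_L$. It satisfies $p(v)=q(v)$ for all $v$ near $u$ such that $L\subseteq I(p(v))$ and $\dim V(p(v))=|L|-1$.*

*Proof.* Write $u=w(\bar x,\bar\lambda)$ with $\bar\lambda\in\Delta_L$, and put $H=\nabla^2f_{\bar\lambda}(\bar x)$ and $T=V_L(\bar x)^\perp$. Restrict $w$ to $N_L\times(\bar\lambda+\Theta_L)$, which is an $n$-dimensional manifold near $(\bar x,\bar\lambda)$. Its derivative at that point is

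$$(d,\mu)\mapsto M^{-1}\big((M+H)d+\nabla f_\mu(\bar x)\big),\qquad d\in T,\ \mu\in\Theta_L. \tag{7}$$

Since $H$ is positive semidefinite and $\nabla f_\mu(\bar x)$ ranges over $T^\perp$, this map is onto. Hence $w$ has a local $C^{k-1}$ inverse. Let $q$ be its first component.

If $v$ is as in the statement, then $x=p(v)\in N_L$, and the $\nabla f_j(x)$, $j\in L$, form an affine basis of the affine hull of $\partial f(x)$. So $v=w(x,\lambda)$ for a unique $\lambda\in\bar\lambda+\Theta_L$. As $v\to u$ we have $(x,\lambda)\to(\bar x,\bar\lambda)$. Thus $x=q(v)$ for $v$ near $u$. □

**Definition 1.** A point $x$ is a *ridge point* if $I(x)$ has a basis $L$ at $x$ such that $I(y)=I(x)$ for all $y\in N_L$ near $x$. The *ridge* $R_{K,r}$ is the set of ridge points with $I(x)=K$ and $\dim U(x)=r$. We put

$$\mathcal O_{K,r}=\{w(x,\lambda):x\in R_{K,r},\ \lambda\in\Delta_K,\ \lambda_j>0\text{ for all }j\in K\},\qquad \mathcal O=\bigcup_{K,r}\mathcal O_{K,r}.$$

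**Lemma 3.**

(a) *$R_{K,r}$ is an $r$-dimensional $C^k$ submanifold with tangent space $U(x)$ at $x$. If $x\in R_{K,r}$, $\mu\in\Theta_K$ and $\nabla f_\mu(x)=0$, then $d^T\nabla^2f_\mu(x)d=0$ for all $d\in U(x)$.*

(b) *$\mathcal O_{K,r}$ is open and $p$ is $C^{k-1}$ on it. For $x,\lambda$ as in its definition, $\nabla p(w(x,\lambda))=P(U(x),\nabla^2f_\lambda(x))$.*

(c) *$\mathcal O$ is dense.*

*Proof.* (a) Let $x\in R_{K,r}$ and let $L$ be as in Definition 1. Every $f_\mu$ with $\mu\in\Theta_K$ vanishes on $N_L$ near $x$. For $y\in N_L$ near $x$, it follows that $V_K(y)$ is normal to $N_L$, so $V_K(y)=V_L(y)$ and $y\in R_{K,r}$. Since $R_{K,r}\subseteq N_L$, the two sets agree near $x$. For the last assertion, differentiate $f_\mu=0$ twice along a curve in the ridge with velocity $d$ at $x$.

(b) Restrict $w$ to the pairs $(x,\lambda)$ defining $\mathcal O_{K,r}$. Its derivative has the form (7), with $d\in U(x)$ and $\mu\in\Theta_K$, and is onto. So $w$ has a local $C^{k-1}$ right inverse through each such pair. By (5), the first component of this inverse is $p$. Differentiation gives the formula.

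(c) In any nonempty open set, choose a point minimizing $|I(p(v))|$. Then $I(p(v))$ is constant near that point. In this smaller neighbourhood choose $u$ maximizing $\dim V(p(v))$. Both quantities are constant near $u$.

Apply Lemma 2 with $K=I(p(u))$. It gives $p=q$ near $u$, so $I(y)=K$ for all $y\in N_L$ near $p(u)$. Thus $p(u)$ is a ridge point. Write $u=w(p(u),\lambda)$ with $\lambda\in\Delta_K$, and approximate $\lambda$ in $\Delta_K$ by vectors that are positive on $K$. This shows that $u\in\operatorname{cl}\mathcal O$. □

Let $\mathcal T_{K,r}(x)$ be the set of limits of $U(x^l)$ with $x^l\in R_{K,r}$ and $x^l\to x$. If $T\in\mathcal T_{K,r}(x)$, then $K\subseteq I(x)$, $\dim T=r$ and $T\perp V_K(x)$. Let $\mathcal P(v)$ be the set of limits of $\nabla p(v^l)$ with $v^l\in\mathcal O$ and $v^l\to v$.

**Lemma 4.** (a) *With $x=p(v)$, and with $K$ and $r$ ranging over all values,*

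$$\mathcal P(v)=\{P(T,\nabla^2f_\lambda(x)):T\in\mathcal T_{K,r}(x),\ \lambda\in\Delta_K,\ w(x,\lambda)=v\}. \tag{8}$$

(b) *Suppose that $p$ is a selection of $C^1$ maps $p^1,\dots,p^m$ on an open set $D$. For every $v\in D$ and $A\in\mathcal P(v)$ there is an $i$ with $p^i(v)=p(v)$ and $\nabla p^i(v)=A$. In particular, $\mathcal P(v)$ is finite.*

*Proof.* (a) The inclusion $\subseteq$ follows from Lemma 3(b) by passing to subsequences. For the converse, take $x^l\to x$ in $R_{K,r}$ with $U(x^l)\to T$. Take $\lambda^l\to\lambda$ in $\Delta_K$, positive on $K$, and use the points $w(x^l,\lambda^l)$.

(b) Finitely many relatively closed sets $\{p=p^i\}$ cover $D$, so the union of their interiors is dense in $D$. By continuity, the assertion holds for $v\in\mathcal O\cap D$ and $A=\nabla p(v)$. A second passage to the limit gives the general case. □

The points at which a ridge loses rank form the set

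$$X_{K,r}=\{x\in\operatorname{cl}R_{K,r}:\dim V_K(x)<n-r\}\subseteq\operatorname{cl}R_{K,r}\setminus R_{K,r}.$$

**Proposition 1.** *For $1\le s\le k-1$, the set $\Sigma_s$ is closed and nowhere dense, and*

$$\Sigma_s\subseteq\bigcup_{K,r}w(X_{K,r},\Delta_K). \tag{9}$$

*Proof.* By Lemma 3, $\Sigma_s$ misses the dense open set $\mathcal O$. Let $u$ lie outside the right side of (9), and put $\bar x=p(u)$. The sets $\operatorname{cl}\mathcal O_{K,r}$ that contain $u$ cover a neighbourhood of $u$.

For each of them we have $\bar x\in\operatorname{cl}R_{K,r}$ and $u\in w(\bar x,\Delta_K)$. Hence $\dim V_K(\bar x)=n-r$. Lemma 2 gives a $C^{k-1}$ map that agrees with $p$ near $u$ on $\mathcal O_{K,r}$, and therefore on its closure. So $u\notin\Sigma_s$. □

*Remark 1.* If AIPCQ holds at $\bar x$, then $\bar x$ lies in no $X_{K,r}$. Indeed, a sequence in $R_{K,r}$ tending to $\bar x$ has a subsequence with a common basis $L$, and the gradients indexed by $L$ remain affinely independent at $\bar x$. Thus Proposition 1 contains the piecewise smoothness assertion of [11, Theorem 1].

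## 3. The piecewise smoothness of $G$

**Definition 2.** The differences of the pieces are *tame* if there is an o-minimal structure on the real field in which the restriction of each $f_i-f_j$ to each ball is definable.

Real analytic differences and semialgebraic differences are tame [4]. No condition beyond smoothness is placed on a summand common to all pieces.

We use the following facts about definable sets. See [3,4] for (F1)–(F3) and [5,6] for (F4).

**(F1)** Sets described by first-order formulas in definable sets are definable. A definable set has finitely many connected components, and each is definable.

**(F2)** The dimension of a definable set equals its Hausdorff dimension, and is positive if the set is infinite. If $S\neq\emptyset$, then $\dim(\operatorname{cl}S\setminus S)<\dim S$. If a definable set projects onto $S$ with all fibres of dimension at most (at least) $e$, then its dimension is at most (at least) $\dim S+e$.

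**(F3)** Given finitely many definable sets, $\mathbb R^n$ has a finite partition into definable $C^2$ manifolds, called strata, such that each given set is a union of strata and Whitney's conditions hold. These conditions say the following. Let $S\ne S'$ be strata, let $x^l\in S'$ and $y^l\in S$ tend to $x\in S$, and suppose that $T_{x^l}S'\to T$ and $(x^l-y^l)/\|x^l-y^l\|\to e$. Then $T_xS\subseteq T$ and $e\in T$.

**(F4)** A bounded definable set is a finite union of definable sets $Q$ with the following property. There is a constant $\kappa$ such that any $x,x'\in Q$ are joined by an arc in $Q$ of length at most $\kappa\|x-x'\|$.

We also use Whitney's extension theorem [18]. Let $E$ be compact, and let $p:E\to\mathbb R^n$ and $A:E\to\mathbb R^{n\times n}$ be continuous. Suppose that

$$p(v')-p(v)-A(v)(v'-v)=o(\|v'-v\|)\quad\text{uniformly for }v,v'\in E. \tag{10}$$

Then $p$ extends from $E$ to a $C^1$ map on $\mathbb R^n$.

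Let $W_{K,r}$ be the set of $x\in\operatorname{cl}R_{K,r}$ at which at least one of the following properties fails:

(i) $\mathcal T_{K,r}(x)$ is finite.

(ii) If $T\in\mathcal T_{K,r}(x)$, $\mu\in\Theta_K$ and $\nabla f_\mu(x)=0$, then $d^T\nabla^2f_\mu(x)d=0$ for all $d\in T$.

**Lemma 5.** *Suppose that the differences are tame, and let $B$ be an open ball. The intersections of $R_{K,r}$, $X_{K,r}$ and $W_{K,r}$ with $B$ are definable. Moreover, $W_{K,r}\subseteq X_{K,r}$, and*

$$\dim(X_{K,r}\cap B)\le r-1,\qquad \dim(W_{K,r}\cap B)\le r-2 .$$

*Proof.* Partition $B$ according to which equalities $f_i=f_j$ hold, and split each part into its connected components. On one component, the relatively closed sets $\{f=f_j\}$ form a cover, and any two of them are equal or disjoint. So each is empty or is the whole component. Hence the sets $B\cap\{f=f_j\}$ are definable, and so are the sets $\{x\in B:I(x)=K\}$. The three sets in the statement are described by first-order formulas involving only these sets and the differences, so they are definable. The bound on $X_{K,r}\cap B$ follows from (F2).

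Let $x\in\operatorname{cl}R_{K,r}\setminus X_{K,r}$. The only element of $\mathcal T_{K,r}(x)$ is then $V_K(x)^\perp$. If $x^l\to x$ in $R_{K,r}$, the linear maps $\mu\mapsto\nabla f_\mu(x^l)$ on $\Theta_K$ have the same rank as their limit, so their kernels converge to its kernel. Lemma 3(a) now gives (ii) at $x$. Thus $W_{K,r}\subseteq X_{K,r}$.

Put $R=R_{K,r}\cap B$, which we may assume nonempty. It remains to bound the failure of (i) and (ii) on $B\cap(\operatorname{cl}R\setminus R)$.

The graph $\mathcal G=\{(x,U(x)):x\in R\}$ has dimension $r$, so $\operatorname{cl}\mathcal G\setminus\mathcal G$ has dimension at most $r-1$. Its fibre over $x\in B\setminus R$ is $\mathcal T_{K,r}(x)$. By (F2), the points with an infinite fibre form a set of dimension at most $r-2$.

For (ii), apply (F3) to $R$, $\operatorname{cl}R$, $B$ and the subsets of $B$ on which $\dim V_K$ takes a given value. The strata in $\operatorname{cl}R\setminus R$ have dimension at most $r-1$. It suffices to prove (ii) at each point $x$ of a stratum $S\subseteq B\cap(\operatorname{cl}R\setminus R)$ of dimension exactly $r-1$.

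Let $T$ and $\mu$ be as in (ii). The $r$-dimensional strata in $R$ are open in $R$, and their union is dense in $R$. We may therefore write $T=\lim U(x^l)$, where $x^l\to x$ within one such stratum. For large $l$, let $y^l$ be a point of $S$ nearest to $x^l$. Along a subsequence,

$$\frac{x^l-y^l}{\|x^l-y^l\|}\to e,\qquad e\perp T_xS .$$

Whitney's conditions and a count of dimensions give

$$T=T_xS\oplus\mathbb Re. \tag{11}$$

For $y\in S$, let $\mu(y)$ be the orthogonal projection of $\mu$ onto $\{\mu'\in\Theta_K:\nabla f_{\mu'}(y)=0\}$. Since $\dim V_K$ is constant on $S$, this is a $C^1$ function of $y$, and $\mu(x)=\mu$. Differentiating $\nabla f_{\mu(y)}(y)=0$ along $S$ gives

$$\nabla^2f_\mu(x)d\in V_K(x)\subseteq T^\perp\qquad\text{for all }d\in T_xS. \tag{12}$$

The function $f_{\mu(y^l)}$ vanishes at both $x^l$ and $y^l$, and its gradient vanishes at $y^l$. Apply Taylor's formula, divide by $\|x^l-y^l\|^2$ and pass to the limit. This gives $e^T\nabla^2f_\mu(x)e=0$. Together with (11) and (12), it proves (ii). □

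The next lemma constructs smooth selections without the Implicit Function Theorem. This allows it to work at points where a ridge loses rank.

**Lemma 6.** *If the differences are tame, then $\Sigma_1=\operatorname{cl}\{v:\mathcal P(v)\text{ is infinite}\}$.*

*Proof.* The inclusion $\supseteq$ follows from Lemma 4(b). Conversely, suppose that $\mathcal P(v)$ is finite for every $v$ in a closed ball $D$ centred at $u$. Choose an open ball $B\supseteq p(D)$, and apply (F4) to each $R_{K,r}\cap B$. For each resulting set $Q\subseteq R_{K,r}$, put

$$\Gamma=\{(x,\lambda)\in\operatorname{cl}Q\times\Delta_K:w(x,\lambda)\in D\},\qquad E=w(\Gamma).$$

These finitely many compact sets $E$ cover $\mathcal O\cap D$, and hence cover $D$. It suffices to show that the restriction of $p$ to each $E$ has a $C^1$ extension. By (5), $p(w(x,\lambda))=x$ on $\Gamma$.

*Step 1: tangent spaces.* Let $(x,\lambda)\in\Gamma$. By (8), every element of $\mathcal T_{K,r}(x)$ is the range of an element of $\mathcal P(w(x,\lambda))$. So $\mathcal T_{K,r}(x)$ is finite. Choose disjoint open neighbourhoods of its elements. For $x'\in Q$ near $x$, the space $U(x')$ lies in their union.

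By (F4), two points of $Q$ near $x$ are joined by an arc in $Q$ that stays near $x$, and $U$ is continuous along this arc. Hence only one of the neighbourhoods is visited. It follows that

$$T(x)=\lim_{Q\ni x'\to x}U(x')$$

exists. Being defined by such a limit, $T$ is continuous on $p(E)$.

The arcs just used lie in $R_{K,r}$, so their velocities lie in $U$ almost everywhere. Integrating along them and using the bound on their length gives

$$\operatorname{dist}(x''-x',T(x))=o(\|x''-x'\|)\qquad\text{as }x',x''\to x\text{ in }Q. \tag{13}$$

By continuity, (13) also holds in $\operatorname{cl}Q$.

*Step 2: the candidate derivative.* For $v=w(x,\lambda)$ with $(x,\lambda)\in\Gamma$, put

$$A(v)=P(T(x),\nabla^2f_\lambda(x)).$$

The point $v$ determines $x$, and the admissible $\lambda$ form a convex set. On that set the right side is continuous and takes values in the finite set $\mathcal P(v)$. Thus $A(v)$ is well defined. Since $A\circ w$ is continuous and $\Gamma$ is compact, $A$ is continuous on $E$.

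*Step 3: Whitney's condition.* Suppose that (10) fails. Then there are points $v^l=w(x^l,\lambda^l)$ and $\tilde v^l=w(\tilde x^l,\tilde\lambda^l)$, with both pairs in $\Gamma$, such that $h^l=\tilde v^l-v^l$ is nonzero and tends to $0$, while

$$\|y^l-A(v^l)h^l\|\ge\varepsilon\|h^l\|,\qquad y^l=\tilde x^l-x^l, \tag{14}$$

for some $\varepsilon>0$. Since $p$ is Lipschitz, $y^l=O(\|h^l\|)$. Passing to a subsequence, we may assume that $v^l\to v$, that $x^l,\tilde x^l\to x$, and that

$$\tilde\lambda^l\to\tilde\lambda,\qquad h^l/\|h^l\|\to h,\qquad y^l/\|h^l\|\to y .$$

By (13), $y\in T(x)$. With $H=\nabla^2f_{\tilde\lambda}(x)$, we have

$$\begin{aligned}Mh^l&=My^l+\big(\nabla f_{\tilde\lambda^l}(\tilde x^l)-\nabla f_{\tilde\lambda^l}(x^l)\big)+\nabla f_{\tilde\lambda^l-\lambda^l}(x^l)\\&=(M+H)y^l+g^l+o(\|h^l\|),\end{aligned}$$

where $g^l\in V_K(x^l)\subseteq T(x^l)^\perp$. Divide by $\|h^l\|$ and use the continuity of $T$. We obtain $(M+H)y-Mh\in T(x)^\perp$. Since $v=w(x,\tilde\lambda)$, this means that $y=A(v)h$, which contradicts (14).

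Whitney's theorem now gives the required extension. □

We can now prove the main result.

**Theorem 1.** *Let $f$ be convex and satisfy (4) with $C^k$ pieces, $2\le k\le\infty$, whose differences are tame. Then:*

(a) *$G$ is piecewise $C^1$ around every point outside a closed set of dimension at most $n-3$, that is, $\dim\Sigma_1\le n-3$.*

(b) *$\dim\Sigma_s\le n-2$ for $1\le s\le k-1$.*

(c) *If the pieces are semialgebraic, then $\Sigma_1$ is semialgebraic.*

*Proof.* Let $B$ be an open ball and let $S\subseteq X_{K,r}\cap B$ be nonempty and definable. We first claim that

$$\dim\operatorname{cl}w(S,\Delta_K)\le\dim S+n-r-1. \tag{15}$$

Fix $i\in K$. The set

$$\{(x,\nabla f_\lambda(x)-\nabla f_i(x)):x\in S,\ \lambda\in\Delta_K\}$$

is bounded and definable. Its fibre over $x$ lies in $V_K(x)$, which has dimension at most $n-r-1$. By (F2), its closure is a compact set of dimension at most $\dim S+n-r-1$. The $C^1$ map $(x,g)\mapsto x+M^{-1}(\nabla f_i(x)+g)$ sends this closure onto $\operatorname{cl}w(S,\Delta_K)$. This proves (15).

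Taking $S=X_{K,r}\cap B$ and using Lemma 5, we get the bound $n-2$. Proposition 1 and a countable cover of $\mathbb R^n$ by balls give (b).

For (a), suppose that $\mathcal P(v)$ is infinite, and put $x=p(v)$. We claim that

$$x\in W_{K,r}\quad\text{and}\quad v\in w(x,\Delta_K)\qquad\text{for some }K,r. \tag{16}$$

Otherwise (i) and (ii) hold for each pair $(K,r)$ that contributes to (8). If $\lambda,\lambda'\in\Delta_K$ both represent $v$, then $\nabla f_{\lambda-\lambda'}(x)=0$. By (ii), they give the same matrix $P(T,\cdot)$ for each $T\in\mathcal T_{K,r}(x)$. By (i), the set (8) is then finite, a contradiction.

Since $p^{-1}(B)$ is open, Lemma 6 and (16) give

$$\Sigma_1\cap p^{-1}(B)\subseteq\bigcup_{K,r}\operatorname{cl}w(W_{K,r}\cap B,\Delta_K).$$

By Lemma 5 and (15), each nonempty set in this union has dimension at most

$$(r-2)+(n-r-1)=n-3 .$$

This proves (a). Note that $W_{K,r}\neq\emptyset$ requires $2\le r\le n-1$.

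For (c), the definability argument of Lemma 5 applies with $\mathbb R^n$ in place of $B$. The map $w$ is semialgebraic, so by (8) the graph of $\mathcal P$ is semialgebraic. The set of points at which $\mathcal P(v)$ is infinite is then semialgebraic, and Lemma 6 completes the proof. □

**Corollary 1.** *If $n\le2$ and the convex function $f$ satisfies (4) with $C^2$ pieces whose differences are tame, then $G$ is piecewise $C^1$ around every point.*

The theorem also applies to constrained problems.

**Corollary 2.** *Let $f$ be as in Theorem 1, and let $\Omega=\{x:c_j(x)\le0,\ j=1,\dots,m\}$. Suppose that the $c_j$ are convex $C^k$ functions, definable on each ball in the same structure as the differences, and all negative at some point $\hat x$. If the minimum in (2) is taken over $\Omega$, then parts (a) and (b) of Theorem 1 remain true. If $n\le3$, the projection onto $\Omega$ in the norm $\|\cdot\|_M$ is piecewise $C^1$ around every point.*

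*Proof.* Put $c=\max_jc_j$, $\delta=-c(\hat x)>0$ and $\phi_v=f+\frac12\|\cdot-v\|_M^2$. Let $v$ range over an open ball $D$. The problem of minimizing $\phi_v$ subject to $c\le0$ has a Lagrange multiplier not exceeding $(\phi_v(\hat x)-\min\phi_v)/\delta$. This quantity is bounded on $D$. For all large $\rho$, the constrained proximal map therefore agrees on $D$ with that of $f+\rho\max\{0,c\}$. The latter function has the pieces $f_i+\rho c_j$, where $c_0=0$, and Theorem 1 applies to it.

For the last assertion take $f=0$. By the first part we may assume that $n=3$. If $\Sigma_1$ meets $D$, then by Lemma 6 some $v\in D$ satisfies (16) for the penalized function. Necessarily $r=2$, $V_K(x)=\{0\}$ and $|K|\ge2$. Since $x\in\Omega$, some $j\ge1$ has $c_j(x)=0$ and $G(v)=\rho\nabla c_j(x)$. Convexity of $c_j$ now gives

$$\rho\delta\le\|G(v)\|\,\|\hat x-p(v)\| .$$

The right side is bounded on $D$ independently of $\rho$, so this is impossible for large $\rho$. □

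## 4. Prescribing the exceptional set

Two pieces suffice for all our constructions. Let $f=\max\{f_1,f_2\}$, with $f_1$ and $f_2$ convex and $C^k$, and put

$$\varphi=f_2-f_1,\qquad Y=\{x:\varphi(x)=0,\ \nabla\varphi(x)\ne0\},\qquad \Psi(x)=x+M^{-1}\nabla f_1(x).$$

**Lemma 7.** *We have $\Sigma_s\subseteq\Psi(\operatorname{cl}Y\setminus Y)$ for $1\le s\le k-1$. Moreover, the following hold for $z\in\operatorname{cl}Y\setminus Y$.*

(a) *If $n=1$, or if the normal lines of $Y$ have infinitely many limits at $z$, then $\Psi(z)\in\Sigma_1$.*

(b) *Suppose that there are $C^2$ coordinates $(a,t,y)\in\mathbb R^{n-2}\times\mathbb R\times\mathbb R$, centred at $z$, with the following property. For each $a$ and all sufficiently small $\tau>0$, the set $Y$ contains a point $(\tau a,\tau,y)$ with $\tau^{3/2}\le y\le2\tau^{3/2}$. Then $\Psi(z)\in\Sigma_2$.*

*Proof.* For $K=\{1,2\}$ we have $R_{K,n-1}=Y$ and $X_{K,n-1}=\operatorname{cl}Y\setminus Y$. All other sets $X_{K',r}$ are empty. On $\operatorname{cl}Y\setminus Y$ the two gradients agree, so the first assertion follows from (9).

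If the normal lines have infinitely many limits at $z$, then $\mathcal P(\Psi(z))$ is infinite by (8). Lemma 4(b) gives $\Psi(z)\in\Sigma_1$.

Now suppose that $p$ is a selection of $C^s$ maps $p^1,\dots,p^m$ near $\Psi(z)$, where $s\in\{1,2\}$. For $x\in Y$ near $z$, the set $\mathcal P(\Psi(x))$ contains a matrix of rank $n-1$. By Lemma 4(b), there is an $i$ such that $p^i(\Psi(x))=x$ and $\nabla p^i(\Psi(x))$ is singular.

If an index $i$ occurs for points $x$ arbitrarily near $z$, then $p^i(\Psi(z))=z$, and the range of $\nabla p^i(\Psi(z))$ lies in a linear hyperplane $\Pi_i$. Expand $p^i$ about $\Psi(z)$ and use that $\Psi$ is locally Lipschitz. As $x\to z$ in $Y$, we get

$$\min_i\operatorname{dist}(x-z,\Pi_i)=\begin{cases}o(\|x-z\|)&\text{if }s=1,\\ O(\|x-z\|^2)&\text{if }s=2.\end{cases} \tag{17}$$

For $n=1$ this is impossible, which completes (a).

For (b), the second estimate in (17) persists, with new hyperplanes, after a $C^2$ change of coordinates. Choose $a$ so that $(a,1,0)$ lies in no $\Pi_i$ different from $\{y=0\}$. The given points of $Y$ have norm $O(\tau)$. Their distance from $\{y=0\}$ is at least $\tau^{3/2}$, and their distance from each other $\Pi_i$ is at least a positive multiple of $\tau$. This contradicts (17). □

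*Example 1.* Lemma 7 shows that polynomial pieces attain both bounds of Theorem 1:

$$f=\max\{x_1^2+x_2^2,\ x_3^2\},\ n\ge3:\qquad\Sigma_1=\{x_1=x_2=x_3=0\};$$

$$f=\max\{x_1^6,\ x_2^4\},\ n\ge2:\qquad\Sigma_2=\{x_1=x_2=0\}.$$

In the first case $Y$ is a circular cone without its vertex, times $\mathbb R^{n-3}$. In the second it is $\{|x_2|=|x_1|^{3/2}\ne0\}$.

For $n=2$, the second function has $\Sigma_1=\emptyset$ by Corollary 1, although $0\in\Sigma_2$. The construction in [11] produces $C^\infty$ selections from polynomial pieces, so it cannot yield this conclusion.

In the next two proofs we take $f_1=\frac12\|\cdot\|_M^2$, so that $\Psi(x)=2x$. Then $f_2=f_1+\varphi$ is convex whenever $\|\nabla^2\varphi\|\le\sigma$ everywhere, where $\sigma$ is the least eigenvalue of $M$. The classes of sets considered are invariant under dilation, so it suffices to realize $2Z$ for a given set $Z$. The empty set is realized by $\varphi=0$.

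**Theorem 2.** *Let $Z\subseteq\mathbb R^n$ be closed and nowhere dense. There is a maximum of two convex $C^\infty$ functions for which $\Sigma_s=Z$ for every $s\ge1$.*

*Proof.* Let $Z\ne\emptyset$. Choose a sequence $z^l\in Z$ that visits each point of a countable dense subset of $Z$ infinitely often. Choose distinct points $b^l\notin Z$ with $\|b^l-z^l\|<1/l$. The accumulation points of $\{b^l\}$ are exactly the points of $Z$. Put

$$r_l=\tfrac13\operatorname{dist}\big(b^l,Z\cup\{b^i:i\ne l\}\big)>0 .$$

The closed balls with centres $b^l$ and radii $r_l$ are pairwise disjoint, miss $Z$, and accumulate exactly on $Z$.

Let $\chi$ be a $C^\infty$ function that is positive on the open unit ball and zero elsewhere. Put $\eta(x)=(\frac14-\|x\|^2)\chi(x)$ and

$$\varphi(x)=\sum_l\varepsilon_l\,\eta\big((x-b^l)/r_l\big).$$

Choose $\varepsilon_l>0$ so that all derivatives of the $l$-th term up to order $l+2$ have norm at most $2^{-l}\sigma$. Then $\varphi$ is $C^\infty$ and $\|\nabla^2\varphi\|\le\sigma$.

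The set $Y$ is the union of the spheres $\|x-b^l\|=r_l/2$, so $\operatorname{cl}Y\setminus Y=Z$. At each $z\in Z$, every line through the origin is a limit of normal lines of $Y$. Lemma 7 gives $\Sigma_s=2Z$. □

For the semialgebraic construction we use four standard facts; see [4] and [1, Section 2.6].

- For finite $k$, every closed semialgebraic set is the zero set of a nonnegative semialgebraic $C^k$ function.
- A semialgebraic $C^1$ function on an open set has finitely many critical values.
- A continuous semialgebraic function on $\mathbb R^n$ has polynomial growth.
- If $g$ and $\beta$ are continuous and semialgebraic on $\mathbb R^n$, and $g$ vanishes wherever $\beta$ does, then $g^N=\theta\beta$ for some integer $N\ge1$ and some continuous $\theta$ (Łojasiewicz).

**Theorem 3.** *Let $2\le k<\infty$, and let $Z\subseteq\mathbb R^n$ be closed and semialgebraic with $\dim Z\le n-2$. There is a maximum of two convex semialgebraic $C^k$ functions for which $\Sigma_s=Z$ for $2\le s\le k-1$. If $\dim Z\le n-3$, this function also has $\Sigma_1=Z$.*

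*Proof.* Let $Z\ne\emptyset$. We attach a curved sheet to $Z$ and let $Y$ bound a thin neighbourhood of that sheet.

*Step 1: the sheet.* Decompose $Z$ into semialgebraic $C^2$ cells, and take their nonempty interiors relative to $Z$. This gives disjoint, relatively open semialgebraic sets $Z_1,\dots,Z_m$ whose union is dense in $Z$. After a permutation of coordinates, each $Z_i$ is the graph of a $C^2$ map $\zeta_i$ over an open subset of $\mathbb R^{d_i}$, where $d_i\le\dim Z$.

Let $e_i$ and $e_i'$ be the coordinate vectors of two of the $n-d_i\ge2$ dependent coordinates. Let $Z'$ be the closure of

$$Z\cup\bigcup_i\Big\{z+te_i+t^{3/2}e_i':\ z\in Z_i,\ 0\le t\le\min\{1,\tfrac14\operatorname{dist}(z,Z\setminus Z_i)\}\Big\},$$

where the distance to the empty set is $+\infty$. The set $Z'$ is semialgebraic.

Fix $z\in Z_i$. A point attached to $z'\in Z_j$, $j\ne i$, lies within $\frac12\|z'-z\|$ of $z'$. Its distance from $z$ is therefore at least $\frac12\operatorname{dist}(z,Z\setminus Z_i)>0$. So only the $i$-th sheet comes near $z$. Subtracting $\zeta_i$ from the dependent coordinates gives $C^2$ coordinates

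$$(a,t,y)\in\mathbb R^{d_i}\times\mathbb R\times\mathbb R^{n-d_i-1},$$

centred at $z$, in which, locally,

$$Z=\{t=0,\ y=0\},\qquad Z'=\{t\ge0,\ y=t^{3/2}e'\}. \tag{18}$$

Here $e'$ is the first coordinate vector of the $y$-space.

*Step 2: the function.* Let $\alpha$ and $\beta$ be nonnegative semialgebraic $C^k$ functions with zero sets $Z$ and $Z'$. Write $\operatorname{dist}(\cdot,Z')^N=\theta\beta$ with $\theta$ continuous. Choose a regular value $c>0$ of $\beta/\alpha^N$ on $\mathbb R^n\setminus Z$, and put

$$\varphi(x)=\varepsilon\,(1+\|x\|^2)^{-\ell}\big(c\,\alpha(x)^N-\beta(x)\big).$$

By polynomial growth, $\|\nabla^2\varphi\|\le\sigma$ if the integer $\ell$ is large and $\varepsilon>0$ is then taken small.

Both $\varphi$ and $\nabla\varphi$ vanish on $Z$, while $\nabla\varphi\ne0$ at every other zero of $\varphi$. Hence $Y=\{\varphi=0\}\setminus Z$ and $\operatorname{cl}Y\setminus Y\subseteq Z$. By Lemma 7, $\Sigma_s\subseteq2Z$ for $1\le s\le k-1$.

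The closed set $A=\{\varphi\ge0\}$ contains $Z'$, and $\varphi>0$ on $Z'\setminus Z$. On $A$ we have $\beta\le c\alpha^N$. Also $\alpha(x)=O(\|x-z\|^2)$ near each $z\in Z$, because $z$ minimizes $\alpha$. Thus

$$\operatorname{dist}(x,Z')=O(\|x-z\|^2)\qquad\text{as }x\to z\text{ in }A. \tag{19}$$

Fix $z\in Z_i$ and work in the coordinates (18). The estimate (19) remains valid in them.

*Step 3: the case $d_i\le n-3$.* Let $\nu$ be a unit vector of the $y$-space. For small $\tau>0$, let $x_\tau$ be a point of $A$ nearest to $q_\tau=\tau(0,1,\nu)$. Since $(0,\tau,\tau^{3/2}e')\in A$, we have $\|x_\tau-q_\tau\|\le\tau+\tau^{3/2}$.

By (18) and (19), every cluster point of $x_\tau/\tau$ as $\tau\downarrow0$ lies in $\{t\ge0,\ y=0\}$. It also lies within distance $1$ of $(0,1,\nu)$. Hence

$$x_\tau/\tau\to(0,1,0).$$

For small $\tau$, it follows that $x_\tau\notin Z$ and $x_\tau\ne q_\tau$. So $x_\tau$ is a boundary point of $A$, it belongs to $Y$, and $q_\tau-x_\tau$ is normal to $Y$ there. Moreover, $(q_\tau-x_\tau)/\tau\to(0,0,\nu)$.

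The $y$-space has dimension at least two, so the normal lines of $Y$ have infinitely many limits at $z$. This property does not depend on the coordinates. Lemma 7(a) gives $2z\in\Sigma_1\subseteq\Sigma_2$.

*Step 4: the case $d_i=n-2$.* Now $y$ is a scalar. Fix $a$ and let $\tau>0$ be small. We have $\varphi>0$ at $(\tau a,\tau,\tau^{3/2})$.

The locally Lipschitz function $y-\max\{t,0\}^{3/2}$ vanishes on $Z'$ and equals $\tau^{3/2}$ at $(\tau a,\tau,2\tau^{3/2})$. By (19), this second point is not in $A$, so $\varphi<0$ there. The segment between the two points therefore meets $Y$. Lemma 7(b) gives $2z\in\Sigma_2$.

The sets $\Sigma_s$ are closed and $\bigcup_iZ_i$ is dense in $Z$. Hence $2Z\subseteq\Sigma_2$, and $2Z\subseteq\Sigma_1$ if $\dim Z\le n-3$. Together with Step 2, this proves the theorem. □

Combining Proposition 1 with Theorems 1–3 gives the following description.

**Corollary 3.** *Fix $n$ and $M$, and let $f$ range over convex functions satisfying (4).*

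(a) *For $C^k$ pieces, $2\le k\le\infty$, the sets $\Sigma_1$ that occur are exactly the closed nowhere dense subsets of $\mathbb R^n$.*

(b) *For semialgebraic $C^k$ pieces, $2\le k<\infty$, they are exactly the closed semialgebraic subsets of dimension at most $n-3$.*

## 5. Conclusions

When the differences of the pieces are tame, the piecewise smoothness of $G$ needs no constraint qualification outside a set of codimension three. For $C^k$ pieces of this kind, the higher order selections exist outside a set of codimension two. Neither codimension can be increased, the second for $k\ge3$. Tameness cannot be replaced by $C^\infty$ smoothness, since a closed nowhere dense set may have positive measure.

Two questions remain open here. We have not determined exactly which exceptional sets occur for polynomial or real analytic pieces, although Example 1 shows that the dimension bounds are sharp for them. We also do not know whether $\Sigma_s$ is semialgebraic for semialgebraic pieces when $s\ge2$.
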